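\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\calc}{\mathsf{w}}
\newcommand{\speed}{\mathsf{s}}
\newcommand{\bw}{\mathsf{b}}
\newcommand{\fp}{\mathsf{fp}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\latency}{T_{\mathsf{latency}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FP}{\mathcal{FP}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HETERO}{\textit{Fully Heterogeneous}\xspace}

\title{Latency and Reliability of Pipeline Workflows on Fully\\
Heterogeneous Platforms: a Short Proof of NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicating the stages of a pipeline protects it against processor failures,
but lengthens its response time. A theorem of Benoit, Rehn-Sonigo and Robert
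states that, on fully heterogeneous platforms, it is NP-hard to decide whether
some interval mapping meets both a latency threshold and a failure probability
threshold.

We give a short proof in which the platform is just a bipartite graph. The
latency threshold says that the selected processors form a biclique, and the
failure threshold says that both sides of this biclique are large. No input
integers have to be encoded as probabilities, and the only probabilistic
estimate is on the union of two events. The proof shows that the problem is
already hard with two stages, identical processors that fail with probability
$1/2$, and two bandwidth values.
\end{abstract}

\noindent\textbf{Key-words:} pipeline, replication, latency, reliability,
NP-hardness, biclique.

\section{Introduction}

A pipeline workflow passes each data set through a fixed sequence of stages.
When processors may break down, the same stages can be run on several of them,
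so that one survivor is enough to carry on. However, each replica must be sent
its own copy of the data. A lower failure probability is therefore paid for
with a higher latency, and one wishes to optimize either criterion under a bound
on the other.

Benoit, Rehn-Sonigo and Robert~\cite{BRR} formalized this trade-off. Their main
hardness result~\cite[Theorem~7]{BRR} is that it is NP-hard on \HETERO
platforms. Their reduction turns each integer $a_j$ of a 2-PARTITION instance
into a failure probability $e^{-a_j}$, so that a product of probabilities
simulates a sum. These probabilities are irrational, and the obvious substitute
$2^{-a_j}$ is a fraction of about $a_j$ bits, which is exponential in the length
of $a_j$. The argument thus needs either an input format in which probabilities
are given by their exponents, or a further approximation step.

In this paper we prove the theorem without converting sums into products. All
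our processors are the same, and each one fails with probability $1/2$. Two
observations make up the proof. First, every replica of a stage must be well
connected to every replica of the next stage. Second, up to a factor of two, a
pipeline split into two parts fails as often as its less replicated part.
Together they turn the mapping problem into the search for a large balanced
biclique. No result of~\cite{BRR} is used.

Section~\ref{sec.model} recalls the model, and Section~\ref{sec.example} shows
the idea on six processors. The proof is in Section~\ref{sec.main}, followed by
two complements in Section~\ref{sec.more}. Section~\ref{sec.conc} compares it
with the other routes to the theorem.

\section{Framework and optimization problems}
\label{sec.model}

\subsection{Framework}

We use the model of~\cite{BRR}. The pipeline has $n$ stages. Stage $i$ reads
data of size $\delta_{i-1}$, performs $\calc_i$ operations, and writes data of
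size $\delta_i$.

The platform has $m$ processors, together with a source $P_\inn$ and a sink
$P_\out$ which do not compute. Processor $P_u$ has speed $\speed_u>0$ and fails
with probability $\fp_u$, independently of the others. Any two processors,
including the source and the sink, are joined by a bidirectional link of
bandwidth $\bw_{u,v}>0$. On a \HETERO platform all these parameters are
arbitrary. Numerical data are rational numbers, written as fractions in binary.

\subsection{Bi-criteria mapping problem}

A \emph{mapping} cuts the pipeline into consecutive intervals $[d_j,e_j]$,
$1\le j\le p$, and replicates the $j$-th interval on a nonempty set $\alloc(j)$
of processors. These sets are pairwise disjoint. Put $\alloc(0)=\{\inn\}$ and
$\alloc(p+1)=\{\out\}$. The mapping fails when some interval loses all its
replicas, which happens with probability
\begin{equation}
\label{eq.fail}
F = 1-\prod_{j=1}^{p}\Bigl(1-\prod_{u\in\alloc(j)}\fp_u\Bigr).
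\end{equation}
A processor sends its messages one after the other, and each interval is charged
for its worst replica. Accordingly, the latency is defined as
\begin{equation}
\label{eq.lat}
\latency=\sum_{u\in\alloc(1)}\frac{\delta_0}{\bw_{\inn,u}}
+\sum_{j=1}^{p}\ \max_{u\in\alloc(j)}
\Biggl\{\frac{\sum_{i=d_j}^{e_j}\calc_i}{\speed_u}
+\sum_{v\in\alloc(j+1)}\frac{\delta_{e_j}}{\bw_{u,v}}\Biggr\}.
\end{equation}
We say that the mapping \emph{uses} all the links between $\alloc(j)$ and
$\alloc(j+1)$, for $0\le j\le p$. These are the links that appear
in~\eqref{eq.lat}.

The two bi-criteria problems are to minimize $F$ under a bound on $\latency$,
and to minimize $\latency$ under a bound on $F$. They have the same
\emph{decision problem}: given thresholds $\LL$ and $\FP$, does some mapping
satisfy $\latency\le\LL$ and $F\le\FP$? This problem is in NP,
since~\eqref{eq.fail} and~\eqref{eq.lat} can be evaluated exactly in polynomial
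time. Our reductions remain valid if either inequality is required to be strict.

\section{Motivating example}
\label{sec.example}

Take two stages with unit costs, and six processors $u_1,\dots,u_4,v_1,v_2$ of
speed $1$ and failure probability $1/2$. Links of bandwidth $1$ join $P_\inn$ to
each $u_i$, each $u_i$ to $v_1$, both $u_1$ and $u_2$ to $v_2$, and each $v_i$
to $P_\out$. The other links have bandwidth $1/10$. A latency threshold of $10$
rules them out, so the first stage must run on some of the $u_i$, and the second
on common neighbors of those.

The choice $\{u_1,\dots,u_4\}$, $\{v_1\}$ has latency $8$. It enrolls five
processors and fails with probability
$1-\frac{15}{16}\cdot\frac12=\frac{17}{32}$. The choice $\{u_1,u_2\}$,
$\{v_1,v_2\}$ has latency $7$. It enrolls only four processors, but fails with
the smaller probability $1-\frac34\cdot\frac34=\frac{14}{32}$. To get below
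$1/2$, \emph{each} stage needs two replicas, however many the other stage has.
The reduction below applies this remark to an arbitrary bipartite graph.

\section{Complexity results}

\subsection{Bi-criteria problems on \HETERO platforms}
\label{sec.main}

In a bipartite graph with sides $U$ and $V$, a \emph{biclique} is a pair of
nonempty sets $A\subseteq U$, $B\subseteq V$ such that every vertex of $A$ is
adjacent to every vertex of $B$. Given the graph and an integer $k$, BALANCED
BICLIQUE asks whether there is a biclique with $|A|,|B|\ge k$. This is a
classical NP-complete problem (\cite[problem GT24]{GJ}, \cite{Johnson}).

\begin{theorem}
\label{th.main}
On \HETERO platforms, the bi-criteria decision problem is NP-hard. This holds
even for two stages with unit costs, processors that all have speed $1$ and
failure probability $1/2$, and two bandwidth values.
\end{theorem}

\begin{proof}
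Let $\II_1$ be an instance of BALANCED BICLIQUE, with a graph $G=(U\cup V,E)$ on
$m$ vertices and $1\le k\le m$. The mapping instance $\II_2$ has two stages,
with all $\calc_i$ and $\delta_i$ equal to $1$. Its processors are the vertices
of $G$, each with speed $1$ and failure probability $1/2$. The thresholds are
\[
\LL=m+4 \qquad\text{and}\qquad \FP=2^{1-k}.
\]
The edges of $G$, the links between $P_\inn$ and $U$, and the links between $V$
and $P_\out$ are \emph{fast}, with bandwidth $1$. Every other link is
\emph{slow}, with bandwidth $1/\LL$. As $k\le m$, the construction takes
polynomial time.

\emph{The mappings that meet the latency threshold are the bicliques of $G$.}
A mapping that uses a slow link has latency greater than $\LL$. If a mapping
uses only fast links, its first processor set lies in $U$ and its last one lies
in $V$. It therefore has two intervals, and its two sets form a biclique.
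Conversely, a biclique $(A,B)$ gives a mapping of latency
$|A|+(1+|B|)+(1+1)\le m+3<\LL$.

\emph{A biclique $(A,B)$ meets the failure threshold if and only if
$|A|,|B|\ge k$.} Let $t=\min(|A|,|B|)$. By~\eqref{eq.fail} we have $F=x+y-xy$,
where $x=2^{-|A|}$ and $y=2^{-|B|}$. Hence
\[
2^{-t}=\max(x,y)\ <\ F\ <\ x+y\le 2^{1-t}.
\]
So $F<\FP$ when $t\ge k$, and $F>\FP$ when $t\le k-1$.

Thus $\II_1$ and $\II_2$ have the same solutions.
\end{proof}

\paragraph{Remark 1 (conventions).}
If heterogeneity is taken to mean that speeds and failure probabilities must not
all be equal, add one processor of speed $2$ and failure probability $1/3$ whose
links are all slow. No mapping within the latency threshold can contain it. The
input format does not matter either. Any common failure probability
$0<\varphi\le1/2$ works, with $\FP=\varphi^{k-1}$, because
$\varphi^t<F<2\varphi^t\le\varphi^{t-1}$. In particular, one can take
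$\varphi=e^{-1}$ if probabilities are given by their natural logarithms.

\paragraph{Remark 2 (the source problem).}
The hardness of BALANCED BICLIQUE itself takes only a few lines, by the standard
argument from CLIQUE (see~\cite{Johnson}). Given a graph $H$ on $N$ vertices and
$2\le q<N$, put $a=\binom q2$ and $b=N-q$. Let $U$ be the edge set of $H$, let
$V$ be its vertex set, and join $e\in U$ to $v\in V$ when $v\notin e$. A
biclique with sides of sizes $a$ and $b$ consists of $N-q$ vertices and of
$\binom q2$ edges lying within the other $q$ vertices. So it exists exactly when
$H$ has a clique of size $q$. To balance the sizes, add $b$ vertices to $U$ and
$a$ vertices to $V$, each adjacent to the whole opposite side, and set $k=a+b$.

\subsection{Complements}
\label{sec.more}

The slow links in the proof can be made as slow as we like, which rules out
approximation of the latency.

\begin{corollary}
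Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm minimizes the latency
within a constant factor while respecting a given failure threshold on \HETERO
platforms, even for two stages and identical processors.
\end{corollary}

\begin{proof}
Suppose that an algorithm achieves an integer factor $\rho\ge1$. Run it on
$\II_2$ with the slow bandwidth lowered to $1/(\rho\LL)$. If $\II_1$ has a
solution, the algorithm returns a mapping with $F\le\FP$ and
$\latency\le\rho\LL$. Conversely, any such mapping uses only fast links, and so
is a solution of $\II_1$. The algorithm would thus decide BALANCED BICLIQUE.
\end{proof}

The statement of~\cite[Theorem~7]{BRR} does not restrict the number of stages,
so it is contained in Theorem~\ref{th.main}. However, the instances built in its
proof have a single stage. For completeness we recover this case too, with
rational data. We keep the platform of~\cite{BRR} and replace its exponentials
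by probabilities close to~$1$.

\begin{theorem}
\label{th.one}
On \HETERO platforms, with failure probabilities allowed to differ, the
bi-criteria decision problem is NP-hard for a single stage.
\end{theorem}

\begin{proof}
We reduce from SUBSET SUM, which is NP-complete~\cite{GJ}: given positive
integers $K$ and $a_1,\dots,a_m\le K$, do some of the $a_j$ add up to $K$? Take
$\calc_1=\delta_0=\delta_1=1$ and $m$ processors of speed~$1$. Let
$\bw_{\inn,j}=1/a_j$, and let all other bandwidths be $1$. With
$x_j=a_j/K^2\in(0,1]$, set
\[
\fp_j=1-x_j,\qquad \LL=K+\frac52,\qquad \FP=\frac{K}{K+1}.
\]
All these fractions have polynomial length.

A mapping is a nonempty set $I$ of processors. Put $\sigma=\sum_{j\in I}a_j$.
The latency is $\sigma+2$, so it meets the threshold exactly when $\sigma\le K$.
The union bound and the inequality $(1-x_j)(1+x_j)<1$ give
\[
1-\frac{\sigma}{K^2}\ \le\ F=\prod_{j\in I}(1-x_j)
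\ <\ \prod_{j\in I}\frac1{1+x_j}\ \le\ \frac1{1+\sigma/K^2}.
\]
If $\sigma=K$, the upper bound reads $F<\FP$. If $\sigma\le K-1$, the lower
bound gives $F\ge1-\frac{K-1}{K^2}>1-\frac1{K+1}=\FP$. Both thresholds are
therefore met exactly when $\sigma=K$.
\end{proof}

\section{Related work and conclusion}
\label{sec.conc}

The model and the hardness statement are due to Benoit, Rehn-Sonigo and
Robert~\cite{BRR}; see~\cite{survey} for a survey of the area. We also borrow a
device from them. They forbid links by making them slow in their Theorem~3, and
the first example of their Section~3 uses slow links to force two stages onto
two different processors. Our platform replaces these two processors by the two
sides of a graph. We know of no earlier proof that relates their problem to
bicliques.

Besides the original reduction, discussed in the introduction, two later lines
of work lead to the theorem. Benoit, Robert and Thierry~\cite{BRT} proved that
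minimizing the latency alone, over interval mappings without replication, is
NP-hard on \HETERO platforms, and also hard to approximate. Discarding replicas
never increases~\eqref{eq.lat}, so bi-criteria hardness follows by taking
$\FP=1$. This route goes through a problem that~\cite{BRR} left open. It also
needs pipelines of unbounded length, since there are at most $m^n$ mappings
without replication.

The second route is the product knapsack problem, in which a product of profits
is maximized under a bound on a sum of weights. With positive integer data it
becomes a single-stage mapping problem, by taking inverse profits as failure
probabilities and inverse weights as input bandwidths. Pferschy, Schauer and
Thielen~\cite{PST} proved it NP-hard, and they credit the first proof to Halman
et al.~\cite{Halman}. The proof in~\cite{PST} starts from the hardness of
PRODUCT PARTITION~\cite{Ng}, takes scaled and rounded logarithms as weights, and
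bounds the rounding errors. The same authors point out, for product knapsack,
the exponential blow-up that we mentioned in the introduction.
Theorem~\ref{th.one} can thus also be deduced from their work. Our proof of it
relies on the familiar fact that a product of factors close to $1$ is almost
linear.

The proof of Theorem~\ref{th.main} needs neither a long pipeline nor a passage
between sums and products, and so it has no rounding to control. It also locates
a source of the difficulty: heterogeneous links are enough, even when all
processors have the same speed and the same reliability. For that very reason it
says nothing about platforms with identical links but different speeds and
failure probabilities, for which NP-hardness is conjectured in~\cite{BRR}.

\end{document}
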